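# The Price of Ranking Before Labeling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relevance labels can be obtained from a weighted, directed preference graph by ranking the nodes and then cutting the ranking into $K$ classes, so as to maximize the weight of forward edges minus the weight of backward edges. The ranking step does not look at $K$. In this paper, we ask how much must be lost for this reason alone, even with unlimited computation. We show that, over graphs with $n$ nodes, the worst-case loss of the best single ranking for all $K$ is a factor $\Theta(\log\log n)$. If the ranking may be random, with a guarantee in expectation for each $K$, the factor is $\frac1\pi\ln\ln n+O(\ln\ln\ln n)$. If only $m$ values of $K$ matter, the worst case over graphs and choices of these values is $\Theta(m)$, and for random rankings it is exactly $m$. The upper bounds are existence results and do not give polynomial-time algorithms.

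**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; H.3.3 [Information Retrieval]: Search

**General Terms:** Theory

**Keywords:** Ordered Partitions, Simultaneous Approximation, Landau Constants

## 1. INTRODUCTION

Agrawal, Halverson, Kenthapadi, Mishra and Tsaparas [1] turn the click log of a query into a weighted, directed graph on URLs. They then seek an assignment of $K$ ordered labels with the largest *net agreement*: the weight of the preferences that it respects, minus the weight of those that it reverses. They call this problem MAXIMUM-ORDERED-PARTITION.

Their algorithms share a two-step design. The first step orders the nodes, by net degree, by pivoting, or by PageRank. The second step finds the best way to cut this ordering into at most $K$ intervals, by dynamic programming. Only the second step knows $K$. This is attractive, since one stored ranking can then serve a binary scale, a five-point scale, or any other.

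The second step is exact, so all of the loss comes from the ordering. For any one $K$ there is a perfect ordering, namely the one that sorts the nodes by an optimal labeling. It is not clear that there is an ordering that is good for every $K$. The obvious candidate, the best full ranking, can lose a factor $\Omega(n)$ at $K=3$ (Section 3.2). This leads to our question: *how well can one ordering serve all numbers of labels at once?*

**Contributions:** We determine the order of growth of the answer. Every graph on $n$ nodes has an ordering that is within a factor $O(\log\log n)$ of optimal for every $K$, and on some graphs no ordering does better. Thus no two-step algorithm whose first step ignores $K$ has a constant guarantee, whatever its running time.

For random orderings we also find the leading constant, which is $1/\pi$. The upper bound comes from Landau's theorem on partial sums of bounded analytic functions. The matching lower bound comes from a graph built out of discrete Hilbert transforms, which we analyze with a Pólya urn.

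Finally, suppose that only $m$ values of $K$ matter. A trivial strategy guesses one of them at random and sorts by its optimal labeling, losing a factor $m$. We show that this cannot be improved in the worst case, even for $m=2$. We also show that a single deterministic ordering always matches it up to a constant factor.

## 2. RELATED WORK

MAXIMUM-ORDERED-PARTITION is solvable in linear time for $K=2$ and is NP-hard for $K=n$ [1]. Zwicker [12] proved NP-hardness for every fixed $K\ge3$. Kenkre et al. [6] approximate the variant that counts only forward edges. These papers treat one value of $K$ at a time.

**Advantage over Random:** For $K=n$, net agreement is twice the advantage over a random ordering in MAXIMUM-ACYCLIC-SUBGRAPH. Charikar, Makarychev and Makarychev [3] bound this advantage by $O(\log n)$ times the cut norm, and construct graphs with a logarithmic gap. Guruswami, Manokaran and Raghavendra [5] use such multi-scale graphs to prove hardness. This is the closest earlier work. It implies that sorting by an optimal 3-labeling loses $O(\log n)$ for all $K\ge3$. We know of no better earlier bound for a single ordering, and of no earlier lower bound. We borrow the idea of superposing scales. However, we need to show that good solutions at different scales exclude one another, which a gap between two optima does not show.

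**Price of Hierarchy:** Dasgupta and Long [4] construct nested clusterings that are near-optimal for every number of clusters. Arutyunova and Röglin [2] determine the best possible factors for radius and diameter objectives, which are constants. Our question is the analogue for ordered partitions, and our use of doubling is standard in that literature. Nested ordered partitions are segmentations of a common ordering, so our lower bounds apply to them as well.

**Analytic Tools:** We use Landau's theorem [8] and Grothendieck's factorization theorem [10, 11], both stated below. The logarithmic growth of triangular truncation, and its expression through cotangent sums, are classical [7, 9]. Lemma 6 is a version of these facts with an additional positivity property.

## 3. SEGMENTING A LINEAR ORDERING

### 3.1 Problem Statement and Results

Let $G$ be a directed graph on a set $V$ of $n$ nodes, with real weights $w_{uv}\ge0$. Put $N_{uv}=w_{uv}-w_{vu}$ and $N(S,T)=\sum_{u\in S,v\in T}N_{uv}$. A *$K$-labeling* is a function $L:V\to\mathbb R$ that takes at most $K$ values. Its net agreement on a set $S$ is
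$$A(L;S)=\frac12\sum_{u,v\in S}N_{uv}\operatorname{sgn}(L(u)-L(v)).$$
The objective of [1] is $A(L)=A(L;V)$. Let $\mathrm{OPT}_K$ be its maximum over $K$-labelings.

A *$K$-segmentation* of an ordering $\sigma$ of $V$ is a $K$-labeling that is nonincreasing along $\sigma$. Let $\mathrm{SEG}_K(\sigma)$ be the largest net agreement of such a labeling. Both $\mathrm{OPT}_K$ and $\mathrm{SEG}_K(\sigma)$ are nonnegative and nondecreasing in $K$.

PROBLEM 1. (SIMULTANEOUS-ORDERING) *Given $G$ and a set $\mathcal K$ of integers $K\ge2$, find an ordering $\sigma$ with the smallest* price *$R$, meaning that*
$$R\cdot\mathrm{SEG}_K(\sigma)\ge\mathrm{OPT}_K\quad\text{for all }K\in\mathcal K.$$
*For a random ordering, replace $\mathrm{SEG}_K(\sigma)$ by its expectation.*

Let $\rho(n)$ be the supremum of the smallest price over graphs on $n$ nodes, for $\mathcal K=\{2,\dots,n\}$. Let $\rho^*(n)\le\rho(n)$ be the same quantity for random orderings.

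THEOREM 1. *$\rho(n)=\Theta(\log\log n)$.*

THEOREM 2. *$\rho^*(n)=\frac1\pi\ln\ln n+O(\ln\ln\ln n)$.*

THEOREM 3. *If $|\mathcal K|=m$, then every graph has a random ordering of price at most $m$ and an ordering of price $O(m)$. For every $m$ and $\epsilon>0$, there are a graph and a set $\mathcal K$ of size $m$ for which every random ordering has price at least $m-\epsilon$.*

The upper bounds are proved in Section 4 and the lower bounds in Section 5.

### 3.2 The Natural Orderings

PROPOSITION 1. *There is a graph on which the Δ-ORDER, PIVOT and PAGERANK orderings of [1], and the optimal full ranking, all have price $\Omega(n)$ for $\mathcal K=\{3\}$.*

PROOF. Take the path $v_1\to\dots\to v_n$, where the $i$-th edge has weight $i(n-i)$. The path order $\sigma$ is the unique optimal full ranking. It is also the output of all three methods:

- The net degree of $v_i$ is $n-2i+1$, which is decreasing.
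- The transitive closure used by PIVOT is the total order $\sigma$.
- The PageRank scores on the reversed path satisfy $x_i=x_n+(1-\alpha)x_{i+1}$, where $0<\alpha<1$ is the jump probability and the dangling node jumps uniformly. So they are decreasing.

Each breakpoint cuts one edge, so $\mathrm{SEG}_3(\sigma)\le n^2/2$. Now label $v_i$ by $(j-i)\bmod 3$ for a random $j\in\{0,1,2\}$. Each edge is forward with probability $2/3$ and backward otherwise. Hence $\mathrm{OPT}_3\ge(n^3-n)/18$. □

### 3.3 Comparing Different Numbers of Labels

Let $C$ be the maximum of $N(S,T)$ over disjoint sets $S,T$. We assume $C>0$, since otherwise every labeling has value zero. Put $\Delta(S)=N(S,V\setminus S)$. As observed in [1], $\Delta$ is additive over nodes and $\mathrm{OPT}_2=\max_S|\Delta(S)|$.

LEMMA 1.

(a) *$\mathrm{OPT}_2\le C\le\mathrm{OPT}_3$.*

(b) *If $S_1,T_1,\dots,S_r,T_r$ are pairwise disjoint, then $|\sum_jN(S_j,T_j)|\le4C$.*

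(c) *$\mathrm{OPT}_{2K}\le\mathrm{OPT}_K+4C$, and $|A(L;S)|\le4C\lceil\log_2K\rceil$ for every $K$-labeling $L$ and every set $S$.*

PROOF. (a) The first inequality is immediate. For the second, let $Y=V\setminus(S\cup T)$. The values of the ordered partitions $(S,T,Y)$ and $(Y,S,T)$ sum to $2N(S,T)$.

(b) For independent random signs $\xi_j$, the sum is the expectation of $(\sum_j\xi_j1_{S_j})^{\top}N(\sum_j\xi_j1_{T_j})$. This is a signed sum of four terms, each at most $C$ in absolute value.

(c) Merging consecutive classes in pairs changes the value by a sum of the form in (b). □

For $j\ge0$, call the least $K$ with $\mathrm{OPT}_K\ge2^jC$, if there is one, the $j$-th *milestone*. By Lemma 1 there are $O(\log\log n)$ milestones. Every $K\ge3$ has a milestone $K'\le K$ with $\mathrm{OPT}_{K'}\ge\mathrm{OPT}_K/2$.

The next lemma says that different parts of the graph can share the same $K$ labels at a small additive cost.

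LEMMA 2. *Let $X_1,\dots,X_r$ be disjoint sets, and let $L$ take at most $K$ values on each of them. Then $|\sum_jA(L;X_j)|\le\mathrm{OPT}_K+10C$.*

PROOF. Add singletons so that the $X_j$ partition $V$. Rename the labels within each $X_j$, preserving their order, so that they lie in $\{0,\dots,K-1\}$. For a labeling $f$ with these values, define
$$A^{\rm lin}(f;S)=\frac1K\sum_{u,v\in S}N_{uv}(f(u)-f(v))=\frac2K\sum_{k=1}^{K-1}N(S\cap\{f\ge k\},\,S\cap\{f<k\}).$$
Then $|A^{\rm lin}(f;V)|\le2C$, and $|\sum_jA^{\rm lin}(f;X_j)|\le8C$ by Lemma 1(b).

The difference $A-A^{\rm lin}$ is obtained from $A$ by replacing $\operatorname{sgn}(\delta)$ with $\operatorname{sgn}(\delta)-2\delta/K$. For $|\delta|<K$, this function depends only on $\delta\bmod K$, and it has mean zero on $\mathbb Z_K$. Form $L'$ by adding an independent uniform shift modulo $K$ to the labels of each $X_j$. Pairs in different sets then contribute zero on average, so
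$$\mathbb E\,[A(L')-A^{\rm lin}(L';V)]=\sum_j\big(A(L;X_j)-A^{\rm lin}(L;X_j)\big).$$
Since $A(L')\le\mathrm{OPT}_K$, the upper bound follows. The lower bound follows by considering $-L$. □

## 4. CONSTRUCTING GOOD ORDERINGS

Choosing $K\in\mathcal K$ uniformly and sorting by an optimal $K$-labeling has price at most $m$, as claimed in Theorem 3. Applied to $K=2$ and the milestones, this already gives $\rho^*(n)=O(\log\log n)$. We first sharpen the constant, and then remove the randomness.

### 4.1 A Random Ordering

Define
$$\beta_j=\binom{2j}{j}4^{-j},\qquad\Lambda_d=\sum_{j=0}^{d-1}\beta_j^2.$$
The $\beta_j$ are decreasing and $\beta_j=(\pi j)^{-1/2}(1+O(1/j))$, so $\Lambda_d=\frac1\pi\ln d+O(1)$. Landau's theorem [8] states that if $F$ is analytic and $|F|\le1$ in the open unit disc, then the sum of its first $d$ Taylor coefficients has absolute value at most $\Lambda_d$.

LEMMA 3. *Let $\theta_1,\dots,\theta_d$ be real, and put $\theta_r=0$ for $r\le0$. There are $p_1,\dots,p_d\ge0$ with $\sum_rp_r\le\Lambda_d$ such that*
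$$\sum_{r=1}^dp_r(\theta_r-\theta_{r-s})\ge\theta_s\qquad(s=1,\dots,d).$$

PROOF. By the minimax theorem, it suffices to fix a probability vector $(q_1,\dots,q_d)$ and find an admissible $p$ that satisfies the $q$-average of these inequalities. Let $\bar q_a=\sum_{s>a}q_s$, and define
$$Q(z)=\sum_sq_sz^s,\qquad U(z)=\frac{1-Q(z)}{1-z}=\sum_{a=0}^{d-1}\bar q_az^a,\qquad F(z)=\frac{z^{d-1}U(1/z)}{U(z)}.$$
The real polynomial $U$ has no zero in the open unit disc, because $|Q|<1$ there. So $F$ is a finite Blaschke product, and $|F|\le1$ in the disc. Moreover,
$$F(z)=\frac{\sum_sq_sz^{d-s}-z^d}{1-Q(z)},$$
so the first $d$ Taylor coefficients of $F$ are nonnegative. Let $p_r=[z^{d-r}]F$. Landau's theorem gives $\sum_rp_r\le\Lambda_d$.

Let $Y(z)=\sum_{r=1}^d(\theta_r-\theta_{r-1})z^{r-1}$. For $1\le r\le d$, telescoping gives $[z^{r-1}]\,UY=\sum_sq_s(\theta_r-\theta_{r-s})$. Therefore
$$\sum_rp_r\sum_sq_s(\theta_r-\theta_{r-s})=[z^{d-1}]\,FUY=\sum_{a=0}^{d-1}\bar q_a(\theta_{a+1}-\theta_a)=\sum_sq_s\theta_s.\qquad\square$$

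PROOF OF THE UPPER BOUND IN THEOREM 2. We assign nonnegative weights to orderings so that, for each $K$, the weighted sum of $\mathrm{SEG}_K$ is at least $\mathrm{OPT}_K$. After normalization, the price is at most the total weight.

Let $d=\lceil\log_2n\rceil$, $\Lambda=\Lambda_d$ and $\theta_r=\mathrm{OPT}_{2^r}$ for $1\le r\le d$. Let $\sigma_r$ sort the nodes by an optimal $2^r$-labeling. We claim that
$$\mathrm{SEG}_{2^s}(\sigma_r)\ge\theta_r-\theta_{r-s}-10C.$$
This is clear for $s\ge r$. For $s<r$, merge the labels into $2^s$ consecutive groups of $2^{r-s}$, and bound the value lost inside the groups by Lemma 2.

Take $p$ from Lemma 3. Given $K$, let $s=\lfloor\log_2K\rfloor$. Using Lemma 1(c),
$$\sum_rp_r\,\mathrm{SEG}_K(\sigma_r)\ge\theta_s-10C\Lambda\ge\mathrm{OPT}_K-14C\Lambda.$$
Give $\sigma_r$ weight $(1+1/\Lambda)p_r$. This costs at most $\Lambda+1$, and it serves every $K$ with $\mathrm{OPT}_K\ge14C\Lambda(\Lambda+1)$.

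The remaining values of $K$ are served by $K=2$ and the first $O(\log(2\Lambda))$ milestones. For each of these, give weight 2 to an ordering that sorts by its optimal labeling. The total weight is $\Lambda+O(\log(2\Lambda))$, as required. □

### 4.2 A Single Ordering

A single ordering must divide the nodes among the $m$ labelings. Giving each labeling a random $1/m$ fraction of the nodes retains only a $1/m^2$ fraction of its edges. Instead, we give each labeling whole groups of its own consecutive classes.

Such groups will overlap, and edges can contribute with either sign. So we need to control the effect of deleting nodes. We use Grothendieck's factorization theorem in the following form [11, Theorem 5.3]. For every real symmetric matrix $\Phi$ there is a probability measure $\nu$ on its indices such that, for all $x,y$,
$$|x^\top\Phi y|\le2\,\|\Phi\|_{\infty\to1}\,\|x\|_{L^2(\nu)}\|y\|_{L^2(\nu)}.$$

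LEMMA 4. *Let $L$ be an optimal $K$-labeling, of value $\omega\ge10C$. There is a probability measure $\nu$ on $V$ such that, for every family of disjoint sets $X$ and all $B\subseteq U\subseteq V$,*
$$\Big|\sum_XA(L;U\cap X)-\sum_XA(L;B\cap X)\Big|\le64\,\omega\sqrt{\nu(U\setminus B)\,\nu(U)}.$$

PROOF. Let $\Phi_{uv}=\frac12N_{uv}\operatorname{sgn}(L(u)-L(v))$, which is symmetric. Write $\phi(S)=1_S^\top\Phi1_S=A(L;S)$. Lemma 2 gives $|\phi(S)|\le2\omega$. The identity
$$2\cdot1_S^\top\Phi1_T=\phi(S\cup T)+\phi(S\cap T)-\phi(S\setminus T)-\phi(T\setminus S)$$
gives $|1_S^\top\Phi1_T|\le4\omega$, and hence $\|\Phi\|_{\infty\to1}\le16\omega$. Apply the factorization theorem with $x=1_{U\cap X}-1_{B\cap X}$ and $y=1_{U\cap X}+1_{B\cap X}$. Then sum over $X$ using Cauchy–Schwarz. □

We also need a standard rounding fact. Functions on a finite set are extended additively to its subsets.

LEMMA 5. *Let $J$ be a finite set, $y:J\to\mathbb R$, and $0<p<1$. Let $\mu_1,\dots,\mu_r$ be nonnegative measures on $J$. There are disjoint $J_1,J_2\subseteq J$ with $|J_2|\le r$, $y(J_1\cup J_2)\ge p\,y(J)$, and $\mu_k(J_1)\le p\,\mu_k(J)$ for all $k$.*

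PROOF. Maximize $y\cdot x$ over $x\in[0,1]^J$ subject to $\mu_k\cdot x\le p\,\mu_k(J)$. The constant vector $p$ is feasible. An optimal vertex has at most $r$ fractional coordinates. Let $J_1$ contain the coordinates equal to 1, and $J_2$ the fractional coordinates at which $y>0$. □

PROOF OF THE $O(m)$ BOUND IN THEOREM 3. Let $\varepsilon=2^{-18}$, and let $D$ be a sufficiently large absolute constant. Call $K\in\mathcal K$ *large* if $\mathrm{OPT}_K\ge DmC$. Let $K_1,K_2,\dots$ be the large values. Let $L_i$ be an optimal $K_i$-labeling, $\omega_i$ its value, and $\nu_i$ the measure from Lemma 4.

**Step 1: Serving the values that are not large.** Take disjoint $S,T$ with $N(S,T)=C$. We apply Lemma 5 three times, always with $p=\varepsilon$ and the measures $\nu_i$, and keep $J_1\cup J_2$ each time.

- With $J=S$ and $y(u)=N(\{u\},T)$, we get $S'\subseteq S$ with $N(S',T)\ge\varepsilon C$.
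- With $J=T$ and $y(v)=N(S',\{v\})$, we get $T'\subseteq T$ with $N(S',T')\ge\varepsilon^2C$.
- With $J=\{u:\Delta(\{u\})>0\}$ and $y=\Delta$, we get $Z$ with $\Delta(Z)\ge\varepsilon\,\mathrm{OPT}_2$.

Let $Y=V\setminus(S'\cup T')$ and $W=Y\setminus Z$. The complement of $W$ consists of a set with every $\nu_i$-measure at most $3\varepsilon$, together with at most $3m$ further nodes. Deleting a node $u$ changes a value by at most $\sum_v|N_{uv}|\le2C$. So Lemma 4 gives
$$A(L_i;W)\ge\big(1-64\sqrt{3\varepsilon}-6/D\big)\,\omega_i\ge\tfrac34\omega_i.\tag{1}$$

One of $S',T',Y$ contains at least a third of $\Delta(Z)$. Rotate the sequence $(S',T',Y)$ cyclically so that this set comes first. Within each of the three sets, put the nodes of $Z$ first. Then $W$ is an interval, whose internal order we fix later. Whatever that order is, the resulting ordering $\sigma$ has
$$\mathrm{SEG}_2(\sigma)\ge\varepsilon\,\mathrm{OPT}_2/3.$$

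As ordered partitions, the three rotations have value $N(S',T')$ plus, respectively, $-\Delta(Y)$, $\Delta(T')-\Delta(S')$ and $\Delta(Y)$. Hence
$$\mathrm{SEG}_3(\sigma)\ge\varepsilon^2C-2\,\mathrm{OPT}_2\ge\varepsilon^2C-(6/\varepsilon)\,\mathrm{SEG}_3(\sigma).$$
So $\mathrm{SEG}_3(\sigma)\ge\varepsilon^3C/7$. This gives price $O(m)$ for every $K\in\mathcal K$ that is not large.

**Step 2: Cutting each labeling into chunks.** Let $p=\varepsilon/m$ and $\eta=p/(12m)$. Scan the classes of $L_i$ on $W$ in order, adding them to a current chunk $X$. If the next class would make $A(L_i;X)$ exceed $\eta\omega_i$, close the chunk, make that class a chunk by itself, and start a new chunk. Every chunk has value at most $\eta\omega_i$, since a single class has value zero.

Each closed chunk, together with the class that closed it, has value above $\eta\omega_i$. These sets are disjoint, so by Lemma 2 there are at most $2/\eta$ of them. Thus there are at most $4/\eta+1$ chunks. By Lemma 1(c), pairs in different chunks contribute at most $4C\lceil\log_2(4/\eta+1)\rceil\le\omega_i/4$. Together with (1), this shows that the chunk values sum to at least $\omega_i/2$.

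**Step 3: Choosing nearly disjoint sets of chunks.** For $i=1,2,\dots$ in turn, apply Lemma 5 to the chunks of $L_i$, with fraction $p$ and $y(X)=A(L_i;X)$. Use the following measures, of which there are at most $3m$:
$$\nu_j(X)\ \text{ for all }j,\qquad\nu_i(X\cap U_j)\ \text{ and }\ \nu_j(X\cap U_j)\ \text{ for }j<i.$$
Let $U_i$ be the union of the chunks in $J_1$. These chunks have total value at least $p\omega_i/2-3m\eta\omega_i=p\omega_i/4$. The measure constraints give $\nu_j(U_i)\le p$ for all $i,j$, and then $\nu_i(U_i\cap U_j)\le p^2$ for all $i\ne j$.

The sets $B_i=U_i\setminus\bigcup_{j\ne i}U_j$ are disjoint, and $\nu_i(U_i\setminus B_i)\le mp^2=\varepsilon p$. Summing over the chunks $X$ of $L_i$, Lemma 4 gives
$$\sum_XA(L_i;B_i\cap X)\ge p\omega_i/4-64\sqrt\varepsilon\,p\omega_i=p\omega_i/8.$$

**Step 4: Ordering $W$.** Make each $B_i$ an interval of $W$, sorted by $L_i$. If pairs in different chunks make a negative total contribution to $A(L_i;B_i)$, reverse the order of the chunks while keeping the order inside each. In either case, $B_i$ has a $K_i$-segmentation of value at least $p\omega_i/8$.

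Extend this segmentation to $V$ by giving the top label to all earlier nodes and the bottom label to all later nodes. This adds two terms $N(\cdot,\cdot)$ on disjoint sets. Therefore
$$\mathrm{SEG}_{K_i}(\sigma)\ge p\omega_i/8-2C\ge\frac{\varepsilon\,\omega_i}{16m}.\qquad\square$$

Taking $\mathcal K$ to consist of 2 and the milestones proves the upper bound in Theorem 1.

## 5. GRAPHS WITH NO GOOD ORDERING

The graphs in this section have $d$ levels of edges. Given an ordering, we record in a $d\times d$ array how much value each scale of the ordering collects from each level. We then show that this array has little mass along any monotone lattice path.

### 5.1 The Construction

For $t\ge2$ and nonzero $z\in\mathbb Z_t$, let $h(z)=t^{-1}\cot(\pi z/t)$ and $P(z)=|h(z)|$. Set $h(0)=0$ and $P(0)=1$. Define
$$\Gamma_t=4+\sum_zP(z),\qquad\tau_t=\frac1t\sum_{x,y=0}^{t-1}h(x-y)\operatorname{sgn}(x-y).$$
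The next lemma is proved in the Appendix.

LEMMA 6.

(a) *Both $\Gamma_t$ and $\tau_t$ equal $\frac2\pi\ln t+O(1)$.*

(b) *Convolution with $h$ is skew-symmetric, annihilates constants, and has norm at most 1. Convolution with $P$ is positive semidefinite.*

(c) *There is a positive semidefinite Hermitian matrix $(M_{xy})_{0\le x,y<t}$ with $M_{xx}=\Gamma_t$, $\operatorname{Im}M_{xy}=\operatorname{sgn}(x-y)$ and $0\le\operatorname{Re}M_{xy}\le\Gamma_t$.*

Fix $t\ge d\ge2$ and write $\Gamma=\Gamma_t$. The nodes are the strings $u=(u_0,\dots,u_{d-1})\in\mathbb Z_t^d$, so $n=t^d$. Inner products are taken with respect to the uniform probability measure.

For $0\le b\le d$, let $E_b$ be the operator that averages over digits $0,\dots,b-1$. The differences $\Pi_b=E_b-E_{b+1}$ are mutually orthogonal projections. Let $H_b$ be $E_b$ followed by convolution with $h$ in digit $b$. Explicitly, $(H_b)_{uv}=t^{-b}h(u_b-v_b)$ if $u$ and $v$ agree in all digits above $b$, and $(H_b)_{uv}=0$ otherwise. By Lemma 6(b), $H_b=\Pi_bH_b\Pi_b$ and $\|H_b\|\le1$.

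Given level weights $\alpha_0,\dots,\alpha_{d-1}\in[0,1]$, let $H=\sum_b\alpha_bH_b$. This operator is skew-symmetric and has norm at most 1. Our graph has weights $w_{uv}=\frac2n\max(H_{uv},0)$. Then $A=\sum_b\alpha_bA_b$, where
$$A_b(L;S)=\frac1n\sum_{u,v\in S}(H_b)_{uv}\operatorname{sgn}(L(u)-L(v)).$$

Consider the labeling $L(u)=\sum_{j<s}u_jt^j$, with digits read in $\{0,\dots,t-1\}$. For $b<s$, digit $b$ decides every comparison at level $b$, so $A_b(L;V)=\tau_t$. For $b\ge s$, the two labels are independent and uniform, so $A_b(L;V)=0$. Hence
$$\mathrm{OPT}_{t^s}\ge\tau_t\sum_{b<s}\alpha_b\qquad(1\le s\le d).\tag{2}$$

We will use the following consequence of Lemma 6(c). Let $H'$ be real and skew-symmetric, with $\|H'\|\le1$ and $H'=\Pi H'\Pi$ for a real orthogonal projection $\Pi$. Then, for real functions $f_0,\dots,f_{t-1}$,
$$\Big|\sum_{x,y}\operatorname{sgn}(x-y)\langle f_x,H'f_y\rangle\Big|\le\sum_{x,y}\operatorname{Re}M_{xy}\,\langle f_x,\Pi f_y\rangle.\tag{3}$$
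To see this, write $M_{xy}=\sum_r\overline{\zeta_r(x)}\zeta_r(y)$ and put $\varphi_r=\sum_x\zeta_r(x)f_x$. The left side is $|\sum_r\langle\varphi_r,H'\varphi_r\rangle|$, and the right side is $\sum_r\|\Pi\varphi_r\|^2$.

Inequality (3) also holds with any $K\ge2$ in place of $t$ and the corresponding matrix $M$. Take $H'=H$, let $\Pi$ be the identity, and let the $f_x$ be the indicators of the classes of a $K$-labeling within a set $S$. This gives
$$|A(L;S)|\le\Gamma_K\,|S|/n.\tag{4}$$

### 5.2 What an Ordering Can Collect

Fix any ordering $\sigma$. Divide it into $t$ equal intervals, divide each of these in the same way, and continue to depth $d$. We call the resulting intervals *blocks*. For a block $I$ of depth less than $d$, let $L_I$ be the segmentation of $I$ into its $t$ children. Define
$$g(a,b)=\frac1\Gamma\sum_{I\text{ of depth }a}|A_b(L_I;I)|\qquad(0\le a,b<d),$$
and set $g=0$ on the rest of $\mathbb Z^2$.

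LEMMA 7. *For $1\le s\le d$,*
$$\mathrm{SEG}_{t^s}(\sigma)\le\Gamma\Big(\sum_{a<s}\sum_b\alpha_b\,g(a,b)+O(1)\Big).$$

PROOF. Let $L$ be a $t^s$-segmentation. Call a block *split* if $L$ is not constant on it. Let $L^+$ be the segmentation into maximal unsplit blocks, which refines $L$. Two nodes have different labels under $L^+$ exactly when the smallest block containing both is split. Hence
$$A(L^+)=\sum_{I\text{ split}}A(L_I;I).$$
Depths $a<s$ contribute at most the double sum in the statement, multiplied by $\Gamma$. At each depth $a\ge s$, fewer than $t^s$ blocks are split. By (4), these depths contribute at most $\Gamma\sum_{a\ge s}t^{s-a}\le2\Gamma$.

Now let $X$ be a class of $L$. The parent of a maximal unsplit block inside $X$ contains the first or the last node of $X$. So $L^+$ takes at most $2td$ values on $X$. By (4),
$$|A(L^+)-A(L)|\le\sum_X|A(L^+;X)|\le\Gamma_{2td}=O(\Gamma).\qquad\square$$

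Next we introduce a potential:
$$c(a,b)=\sum_{I\text{ of depth }a}\langle1_I,E_b1_I\rangle\qquad(0\le a,b\le d).$$
This is the probability that a random node stays in its block of depth $a$ when digits $0,\dots,b-1$ are resampled. It lies in $[0,1]$. It is nonincreasing in $a$ because $E_b$ has nonnegative entries, and in $b$ because $E_b\succeq E_{b+1}$.

A *run* is a set of consecutive cells in one row or one column of the array $g$.

LEMMA 8. *The sum of $g$ over a run from $(a,b)$ to $(a',b')$, where $a\le a'$ and $b\le b'$, is at most $c(a,b)-c(a'+1,b'+1)$.*

PROOF. Suppose first that $a=a'$. Let $I$ have depth $a$, and let $f_x$ be the indicators of its children. Apply (3) to $H_b,\dots,H_{b'}$ and sum. The projections telescope, giving
$$\sum_{j=b}^{b'}|A_j(L_I;I)|\le\sum_{x,y}\operatorname{Re}M_{xy}\big(\langle f_x,E_bf_y\rangle-\langle f_x,E_{b'+1}f_y\rangle\big).$$
All of these inner products are nonnegative. By Lemma 6(c), the right side is at most
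$$\Gamma\Big(\langle1_I,E_b1_I\rangle-\sum_x\langle f_x,E_{b'+1}f_x\rangle\Big).$$
Summing over $I$ proves the claim.

Suppose now that $b=b'$. Define $P_b$ like $H_b$, with $P$ in place of $h$, and let $e(j)=\sum_{I\text{ of depth }j}\langle1_I,P_b1_I\rangle$. Since $|H_b|\le P_b$ entrywise, we have $\Gamma g(j,b)\le e(j)-e(j+1)$. So the sum over the run is at most $(e(a)-e(a'+1))/\Gamma$. Lemma 6(b) gives
$$(\Gamma-4)E_{b+1}\preceq P_b\preceq(\Gamma-4)E_b.$$
Hence $e(a)-e(a'+1)\le(\Gamma-4)\big(c(a,b)-c(a'+1,b+1)\big)$, and the claim follows. □

A *monotone path* in $\mathbb Z^2$ takes steps $(1,0)$ and $(0,1)$.

COROLLARY 1. *The sum of $g$ over the cells at which a monotone path does not turn is at most 1.*

PROOF. Within the array, deleting the turning cells leaves a sequence of runs. If one run ends at $(a',b')$, then the next starts at a cell that is at least $(a'+1,b'+1)$ in both coordinates. Since $c$ is nonincreasing, the bounds of Lemma 8 telescope. □

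We average Corollary 1 over random paths. To make turns rare, we magnify each path by a factor $\ell$.

LEMMA 9. *For every integer $\ell\ge2$,*
$$\sum_{a,b\ge0}\beta_{\lfloor a/\ell\rfloor+1}\,\beta_{\lfloor b/\ell\rfloor}\,g(a,b)\le\frac{\ell^2}{\ell-1}.$$

PROOF. Consider the Pólya urn path that starts at $(0,0)$ and moves from $(i,j)$ to $(i+1,j)$ with probability $(i+\frac12)/(i+j+1)$, and otherwise to $(i,j+1)$. It visits $(i,j)$ with probability $\beta_i\beta_j$. This follows by induction from $i\beta_i=(i-\frac12)\beta_{i-1}$. Write the path as $(i_r,j_r)_{r\ge0}$, and prepend the point $(i_{-1},j_{-1})=(-1,0)$.

Fix $k\in\{0,\dots,\ell-1\}$. Let *tile* $(i,j)$ consist of the cells
$$(\ell i-k+x,\ \ell j+y),\qquad0\le x,y<\ell.$$
Its *antidiagonal* consists of the cells with $x+y=\ell-1$. For each $x\in\{0,\dots,\ell-1\}$, form a monotone path by joining the cells
$$(\ell i_r-k+x,\ \ell j_r+\ell-1-x),\qquad r\ge-1,$$
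with straight segments. These $\ell$ paths turn only on antidiagonals.

The paths also cover every tile $(i_r,j_r)$ with $r\ge0$. Indeed, the segments arriving at its antidiagonal cover the cells with $x+y<\ell-1$, and the segments leaving it cover the cells with $x+y>\ell-1$. By Corollary 1, the sum of $g$ over these tiles, excluding their antidiagonals, is at most $\ell$. Taking expectations,
$$\sum_{\substack{a,b\ge0\\a+b+k\not\equiv-1\ (\mathrm{mod}\ \ell)}}\beta_{\lfloor(a+k)/\ell\rfloor}\,\beta_{\lfloor b/\ell\rfloor}\,g(a,b)\le\ell.$$
Now use $\beta_{\lfloor(a+k)/\ell\rfloor}\ge\beta_{\lfloor a/\ell\rfloor+1}$ and sum over $k$. Each cell is excluded for exactly one value of $k$. □

### 5.3 Choosing the Weights

Let $q_1,\dots,q_d\ge0$ and $\bar q_a=\sum_{s>a}q_s$. Suppose that a random ordering has price $R$ for the values $K=t^s$ with $q_s>0$. Sum the corresponding guarantees with weights $q_s$. By (2) and Lemma 7,
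$$R\ \ge\ \frac{\tau_t}{\Gamma_t}\cdot\frac{\sum_a\bar q_a\alpha_a}{\max_\sigma\sum_{a,b}\bar q_a\alpha_b\,g(a,b)+O(\bar q_0)},\tag{5}$$
where the implied constant is absolute.

PROOF OF THE LOWER BOUNDS IN THEOREMS 1 AND 2. For a large integer $J$, let $\ell=\lceil\ln J\rceil$ and $t=d=\ell J$. For $0\le a,b<d$, take
$$\alpha_b=\beta_{\lfloor b/\ell\rfloor},\qquad\bar q_a=\beta_{\lfloor a/\ell\rfloor+1}.$$
The sequence $\bar q_a$ is nonincreasing, so it arises from nonnegative $q_s$. The numerator in (5) is
$$\ell\sum_{j<J}\beta_j\beta_{j+1}=\ell\Big(\frac1\pi\ln J+O(1)\Big).$$
By Lemma 9, the denominator is at most $\ell+O(1)$. By Lemma 6(a), $\tau_t/\Gamma_t=1-O(1/\ln J)$. Therefore $R\ge\frac1\pi\ln J-O(1)$.

Given a large $n$, choose $J=\lfloor\ln n/(\ln\ln n)^3\rfloor$. Then $t^d\le n$, and adding isolated nodes does not change the price. We obtain
$$\rho(n)\ge\rho^*(n)\ge\frac1\pi\ln\ln n-O(\ln\ln\ln n).\qquad\square$$

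PROOF OF THE LOWER BOUND IN THEOREM 3. Let $\lambda\ge2$ be an integer. Put $s_0=0$, $s_i=\lambda^{2i}$ for $1\le i\le m$, and $d=s_m$. Take $\mathcal K=\{t^{s_1},\dots,t^{s_m}\}$ and $q_{s_i}=\lambda^{-i}$, with all other $q_s$ equal to zero. Let $\alpha_b=\bar q_b$, which is at most $2/\lambda$. The numerator in (5) is at least $\sum_i\lambda^{-2i}s_i=m$.

Let $g_{ij}$ be the sum of $g$ over $[0,s_i)\times[0,s_j)$. The sum in the denominator is $\sum_{i,j}\lambda^{-i-j}g_{ij}$. By Lemma 8, each run has mass at most 1, so $g_{ij}\le\min(s_i,s_j)$. Thus the terms with $i\ne j$ total $O(m/\lambda)$.

For $i=j$, cover the square by $2s_{i-1}$ runs together with the rows of $[s_{i-1},s_i)^2$. Lemma 8 gives
$$g_{ii}\le2s_{i-1}+s_i\big(c(s_{i-1},s_{i-1})-c(s_i,s_i)\big).$$
After division by $s_i$, these bounds telescope to at most $1+2m/\lambda^2$. So the denominator is at most $1+O(m/\lambda)$. Taking $\lambda$ large, and then $t$ large, gives $R\ge m-\epsilon$. □

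## 6. SUMMARY AND FUTURE WORK

We studied the cost of ordering a preference graph before the number of labels is known. The worst-case cost is unbounded but grows only as $\Theta(\log\log n)$, whereas the natural orderings can lose $\Omega(n)$. For random orderings, we determined the leading constant for all values of $K$ together, and the exact worst-case price for $m$ values.

Several questions remain. We did not determine the leading constant for deterministic orderings, and the constant in Section 4.2 is very large. Our constructions start from optimal labelings, so it would be useful to have efficient versions that start from approximate ones. Finally, our lower bounds use large graphs and widely separated values of $K$. The exact price for a small set such as $\{2,3,5\}$, and its typical value on real click logs, remain to be studied.

## APPENDIX

## A. PROOF OF LEMMA 6

(a) For $1\le z\le t/2$ we have $h(z)=\frac1{\pi z}+O(1/t)$. Since $h$ is odd, this gives the estimate for $\Gamma_t$. Using $\sum_zh(z)=0$, we also have
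$$\tau_t=2\sum_{z=1}^{t-1}\Big(1-\frac zt\Big)h(z)=2\sum_{1\le z\le t/2}\Big(1-\frac{2z}t\Big)h(z)=\frac2\pi\ln t+O(1).$$

(b) We use the classical identity
$$\sum_zh(z)\sin(2\pi kz/t)=\operatorname{sgn}(k)-\frac{2k}t\qquad(|k|<t).\tag{6}$$
It follows by induction on $k\ge0$, by summing
$$\cot x\,\big(\sin(2k+2)x-\sin2kx\big)=\cos(2k+2)x+\cos2kx$$
over $x=\pi z/t$ for $1\le z<t$. Since $h$ is odd, (6) shows that all of its Fourier coefficients have modulus at most 1. This proves the claims about $h$.

Let $P''(z)=P(z+1)-2P(z)+P(z-1)$. The function $|\cot x|$ is convex on $(0,\pi)$, and $P(0)=1\ge2P(1)$. So $P''(z)\ge0$ for every $z\ne0$. For $\vartheta=2\pi k/t$, summation by parts gives
$$(2-2\cos\vartheta)\sum_zP(z)\cos\vartheta z=\sum_zP''(z)(1-\cos\vartheta z)\ge0.$$
Thus the Fourier coefficients of the even function $P$ are nonnegative for $k\not\equiv0$. The coefficient at $k=0$ is positive.

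(c) Start from the matrix with entries
$$\sum_z\big(P(z)+h(z)\big)e^{2\pi iz(x-y)/t}+2\Big(1+\frac{ix}t\Big)\Big(1-\frac{iy}t\Big).$$
It is positive semidefinite because $P+h\ge0$. By (6), its imaginary part is $\operatorname{sgn}(x-y)$. Its real part is
$$\sum_zP(z)\cos\frac{2\pi z(x-y)}t+2\Big(1+\frac{xy}{t^2}\Big),$$
which lies in $[0,\Gamma_t]$ by (b). Increasing each diagonal entry to $\Gamma_t$ gives $M$. □
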